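# Competitive Exploration and Regret Bounds in Reinforcement Learning with Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration agents are often compared by the intrinsic reward they accumulate, and several agents are often combined in the hope of matching the best one. We determine how closely the best possible agent can be matched. The environment is any Markov Decision Process with countably many states, $K$ actions and expected episode length at most $H$. Cycles are allowed and no further structure is assumed.

We give one player whose cumulative intrinsic reward is within a factor $O^*(H)$ of that of every agent, including an agent that knows the environment. This holds simultaneously for all non-increasing count-based bonuses. With $O^*(KH)$ times as many episodes, a player can also discover almost as many states as any agent. Neither factor depends on the number of states or of competing agents, and both are optimal up to logarithms.

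The results follow from one inequality for a new algorithm, which tests its transition samples against its own value function and discards those that fail. The same inequality gives regret $O^*(\sqrt{SKT})$ over $T$ episodes with $S$ states, for unbounded rewards whose return has a bounded second moment. This bound has no additive burn-in term.

## 1 Introduction

In Reinforcement Learning (RL), a player acts in a Markov Decision Process (MDP) whose transitions it does not know. When rewards are sparse, they give little guidance on where to go. A common remedy is an intrinsic reward that is large at unfamiliar state-action pairs and fades with repeated visits [5, 8, 20]. Such a signal is local. A player that follows it may remain in one region while a much richer one lies elsewhere.

Xu and Klabjan [23] address this with EXP4-RL, which mixes several exploration agents through exponential weights and trains them on one stream of interactions. Their aim is to explore globally, as well as the best agent, without paying for each agent separately. On Montezuma's Revenge they measure success by the area under the intrinsic reward curve. They also stress that rewards in RL can be unbounded. Their theorems concern bandits, and their evidence for RL is experimental.

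This raises a basic question. How close can one player come to the cumulative intrinsic reward of the best agent? Running $N$ agents in turn costs a factor $N$ in episodes. Existing regret bounds do not settle the question, since they become informative only after the number of episodes exceeds the number of states. Hard exploration problems lie in the opposite regime.

We answer it for count-based intrinsic rewards, taking all agents as competitors. Throughout, $O^*(\cdot)$ hides powers of $\log(KHT)$.

1. One player is within a factor $O^*(H)$ of every agent, in every MDP and for every non-increasing bonus (Theorem 3). A factor $\Omega(H)$ is necessary. Up to a logarithm, it remains necessary against a known list of polynomially many experts (Theorem 5).
2. With $O^*(KH)$ times as many episodes, a player discovers almost as many states as any agent (Theorem 4). A factor $\Omega(KH)$ is necessary (Theorem 6).
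3. For unbounded rewards, the regret is $O^*(\sqrt{SKT})$ for every $T$ (Theorem 2).

The common source is Theorem 1, which says that learning costs only a polylogarithmic amount for each pair actually visited. A newly visited pair earns intrinsic reward, so this cost can be charged to the player's own earnings. For the sharp factor, the cost per pair must contain neither a power of $H$ nor the number of successor states. Known analyses of MDPs with cycles pay one or the other.

Section 2 reviews earlier work. Section 3 presents the algorithm and its regret bounds, and Section 4 applies it to exploration. Lower bounds and all proofs are in the Appendix.

## 2 Literature Review

Count-based bonuses are analyzed in [20], and [5, 8] replace the counts with learned surrogates. Viteri et al. [22] ask when maximizing such signals leads to exploration, whereas we ask whether the maximum can be approached. EXP4 [3] and CORRAL [2] combine experts in bandits. Guarantees for maximum-entropy exploration [13] and reward-free exploration [19] in unknown MDPs scale with the number of states. Those in [9, 17] scale with the size of a reachable set.

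The closest objective is optimal discovery, introduced by Bubeck, Ernst and Garivier [7]. There the player chooses among fixed distributions, so no navigation is involved. Deng and Papadimitriou [10] study competitive exploration of deterministic graphs. We know of no earlier comparison with an all-knowing explorer in general stochastic MDPs.

For regret, model-based bounds contain an additive term of order at least $S^2K$. Examples are [4], the horizon-free bound of [25] and the shortest-path bound of [21]. The term arises because the value function depends on the samples used to evaluate it. Model-free methods avoid $S^2$ but pay extra powers of the horizon [14, 15]. Zhang, Chen, Lee and Du [24] remove the burn-in for time-inhomogeneous MDPs by a union bound over profiles of visit counts. Their argument conditions on later layers, so it requires an acyclic MDP.

Our proof borrows their idea of counting profiles, together with four other ideas:

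- freezing a single value to decouple a value function from one pair's samples [1];
- using one set of episodes to fix the sample sizes for another [16];
- reusing held-out data through rare binary answers [6, 11];
- bounding the number of resamplings through a record of the execution, as in Moser's entropy compression and the Moser–Tardos algorithm [18].

The new step is that discarding samples orders them in time. This order takes the place of the order of layers.

## 3 Regret Bounds

The state space $\mathcal S$ is countable and there are $K\ge2$ actions. Every episode starts at $s_1$. Playing a pair $e=(s,a)$ produces an outcome with law $P_e$ on $\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode. Policies may be randomized and history dependent. The player knows $K$, $H$ and $T$, and recognizes states it has seen. The letter $C$ denotes absolute constants.

**Assumption 1.** From every state and under every policy, the expected number of steps until $\bot$ is at most $H$.

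This covers discounted MDPs, where each step ends the episode with probability $1/H$. It also covers episodes of fixed length $H$, with the step number included in the state.

We treat extrinsic and intrinsic rewards together. Let $r\ge0$ be a fixed, possibly unbounded function on pairs, with $r(e)$ observed when $e$ is played. The algorithm runs for $T$ rounds, each consisting of a *pilot* episode and a *data* episode. Let $U_1\supseteq U_2\supseteq\cdots$ be sets of pairs, where $U_t$ is any given function of the first $t-1$ pilot episodes. The reward in round $t$ is
$$r_t(e)=r(e)\,\mathbb 1\{e\in U_t\}.$$

### 3.1 The PTD Algorithm

PTD stands for Plan, Test, Discard. Set
$$Z=\lceil 2KHT^2\rceil,\qquad L=\lceil\log_2Z\rceil,\qquad \alpha=320L .$$

The outcomes observed at $e$ in data episodes are stored in order of arrival. They are cut into consecutive disjoint *folds* $F(e,\ell,j)$, for $\ell\ge1$ and $1\le j\le2^\ell$, taken in lexicographic order. Fold $F(e,\ell,j)$ consists of $n=\lfloor2^\ell/j\rfloor$ triples $(X_i,Y_i,Y_i')$. The $X_i$ are used for planning, and the $Y_i,Y_i'$ are held out.

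Each pair has a level $\ell$ and an index $j$, which select its *active* fold. The active fold is empty, with $n=0$, if $\ell=0$ or $j>2^\ell$. Planning solves
$$Q(e)=\min\Big\{1,\ r_t(e)+\frac{11\alpha+\sum_{i\le n}V(X_i)}{n+1}\Big\},\qquad V(s)=\max_aQ(s,a),\qquad V(\bot)=0, \tag{1}$$
where the sum is over the active fold of $e$. An empty fold gives $Q(e)=1$. Only finitely many active folds are nonempty, so (1) is a contraction in the supremum norm and has a unique solution.

For a nonempty fold and a function $V$, write
$$\bar x=\frac1n\sum_iV(X_i),\qquad \bar y=\frac1n\sum_iV(Y_i),\qquad \hat\sigma^2=\frac1{2n}\sum_i\big(V(Y_i)-V(Y_i')\big)^2 .$$
The fold *passes* if
$$|\bar x-\bar y|\le\hat\sigma^2/8+3\alpha/n. \tag{2}$$

**Algorithm 1 (PTD).** Initially every pair has level $0$, index $1$ and credit $0$. For $t=1,\dots,T$:

1. Solve (1). If a nonempty active fold fails (2), *discard* it by increasing its pair's index by one, and repeat this step. If several fail, take the pair first visited earliest by a pilot episode.
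2. Let $V_t,Q_t$ be the final solution. Play the greedy policy for $Q_t$, with fixed tie-breaking, in one pilot episode and one data episode.
3. Abort if the total number of pilot steps exceeds $Z$.
4. For each pair, add $\min\{1,k/2^\ell\}$ to its credit, where $\ell$ is its level and $k$ is its number of visits in this pilot episode.
5. *Promote* every pair whose credit is at least $\alpha$: raise its level by one and reset its index to $1$ and its credit to $0$. Abort if its stored outcomes do not fill all folds of the new level.

After an abort, all remaining episodes follow one fixed policy.

### 3.2 The Cost of Learning a Pair

Let $M$ be the number of distinct pairs visited by the pilot episodes. Let $R_t$ be the sum of $r_t$ along pilot episode $t$, and put $\bar R_t=\min\{1,R_t\}$. The best that any policy can do against the reward of round $t$ is measured by
$$\rho_t=\sup_\pi E^\pi\Big[1-\exp\Big(-\min\Big\{1,\sum_hr_t(e_h)\Big\}\Big)\Big],$$
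where $e_1,e_2,\dots$ is a fresh episode under $\pi$ and $r_t$ is held fixed.

**Theorem 1.** Under Assumption 1, PTD satisfies
$$\sum_{t=1}^TE[\rho_t]\le\sum_{t=1}^TE\big[\bar R_t+6\bar R_t^2\big]+CL^3E[M].$$

The proof has two main parts. First, a held-out sample has no influence on the run until its fold is discarded, so every surviving fold is accurate for the current value function. Second, each discard certifies that its fold was improbable given the folds that outlive it. This limits the total number of discards to $3LM$.

### 3.3 Unbounded Rewards

Let $R$ be the return of an episode, and let $U_t$ contain all pairs. The regret is $2T\sup_\pi E^\pi[R]$ minus the expected total reward of the $2T$ episodes.

**Theorem 2.** Suppose $E^\pi[R^2]\le v^2$ for every policy. For any $b>0$, PTD run on the rewards $r/b$ has regret at most
$$14Tv^2/b+CbL^3E[M].$$
With $S$ states, the choice $b=v\sqrt{T/(SKL^3)}$ gives regret at most $Cv\sqrt{SKTL^3}$ for every $T$.

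The order $v\sqrt{SKT}$ is optimal for $T\ge SK$. Indeed, the start state may lead to one of about $S$ independent $K$-armed bandits, to each of which the lower bound of [3] applies.

## 4 PTD Algorithm for Exploration

### 4.1 Cumulative Intrinsic Reward

A *bonus* is a non-increasing function $\psi:\{0,1,\dots\}\to[0,1]$ with $\psi(0)=1$. Playing a pair that has been played $k$ times before earns $\psi(k)$. Examples are $(k+1)^{-1/2}$, $(k+1)^{-1}$, geometric decay and the first-visit indicator.

Let $G_T^\psi$ be the total earned in $T$ episodes. Let $\mathrm{OPT}_T^\psi$ be the supremum of $E[G_T^\psi]$ over all agents. An agent may know the MDP and $\psi$, and may adapt to everything it has seen. In particular, this benchmark dominates every learning expert and every combination of experts.

**Theorem 3.** There is a player, depending only on $K$, $H$ and $T$, such that for every MDP satisfying Assumption 1 and every bonus $\psi$,
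$$\mathrm{OPT}_T^\psi\le CHL^4\,E[G_T^\psi].$$

The player divides its episodes among logarithmically many copies of PTD. Each copy rewards a pair until its count reaches a given power of two. Every bonus is a mixture of such thresholds, up to a factor of two in the total earned.

### 4.2 Discovery of States

**Theorem 4.** Let $\mathcal S_t$ be the set of states seen in the first $t$ pilot episodes. Run PTD with $r\equiv1$ and $U_t=\{(s,a):s\notin\mathcal S_{t-1}\}$. Then
$$E\Big[\sup_\pi P^\pi(\text{an episode leaves }\mathcal S_T)\Big]\le CKL^3\,\frac{E|\mathcal S_T|}{T}.$$
Consequently, for every $T_0$, the expected number of states that any agent visits in $T_0$ episodes is at most
$$\big(1+CKHL^3\,T_0/T\big)\,E|\mathcal S_T|.$$

For independent draws from one distribution, the expected missing mass is at most the expected number of distinct values divided by the sample size [12]. The first inequality is an analogue that holds for all policies of an MDP at once.

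## A Lower Bounds on Exploration

Here $H\ge2$ is an integer. All instances are finite and have episodes of length at most $H$.

**Theorem 5.** Fix $K$, $H$, $T$, a bonus $\psi$ and any player.

(a) In some MDP, $\mathrm{OPT}_T^\psi\ge\frac{H-1}{4}E[G_T^\psi]$.

(b) Suppose $d=\lceil\log_K(HT)\rceil<H$. There is a fixed list of $K^d<KHT$ experts, known to the player, with the following property. In some MDP, one of them earns at least $\frac{H-1}{d+3}E[G_T^\psi]$ in expectation.

Part (b) shows that the guarantee of EXP4 has no counterpart for intrinsic rewards in RL. Even when $\log N$ is far smaller than $T$, no combination of $N$ experts can always match the best one.

**Theorem 6.** Let $H\ge21$ and $T_0\ge1$. For any player that uses at most $K(H-1)T_0/20$ episodes, there is an MDP in which its expected number of visited states is less than half of what some agent achieves in $T_0$ episodes.

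## B Proof of results in Section 3

Attach to every pair $e$ a pilot sequence and a data sequence of independent draws from $P_e$. The $i$-th pilot visit to $e$ produces the $i$-th entry of its pilot sequence, and likewise for data visits. Folds are fixed disjoint blocks of the data sequences. They are therefore independent of each other and of the pilot sequences.

The *ideal run* is Algorithm 1 with all folds supplied in advance. It plays no data episodes. It halts after round $T$, or at the moment the number of pilot steps exceeds $Z$. It is a deterministic function of the pilot sequences and the folds, and the actual run agrees with it until the actual run aborts.

A promotion from level $\ell$ requires at least $\alpha2^\ell$ pilot visits at that level. Hence, before a halt or abort:

- at most $Z$ pairs have been visited by pilot episodes;
- levels are at most $L$, and active folds have $n\le Z$;
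- at most $Z$ nonempty folds ever become active.

Given a pair $e$ and a function $V$ with values in $[0,1]$, let $\mu$ and $\sigma^2$ be the mean and variance of $V$ under $P_e$. A nonempty fold of $e$ is *typical for $V$* if
$$|\bar x-\mu|\le\frac{\sigma^2}{32}+\frac\alpha n,\qquad |\bar y-\mu|\le\frac{\sigma^2}{32}+\frac\alpha n,\qquad |\hat\sigma^2-\sigma^2|\le\frac{\sigma^2}{2}+\frac\alpha n. \tag{3}$$

We use four lemmas.

**Lemma 1.** The actual run aborts with probability at most $1/(2T)$.

**Lemma 2.** For fixed $V$, a given nonempty fold is typical with probability at least $1-Z^{-12}$.

**Lemma 3.** With probability at least $1-1/Z$, the following holds in every round $t$ of the ideal run. Each nonempty fold that is active after step 1 satisfies, for $V=V_t$,
$$|\bar x-\mu|\le\sigma^2/4+5\alpha/n. \tag{4}$$

**Lemma 4.** With probability at least $1-1/Z$, the ideal run makes at most $3LM$ discards, where $M$ counts the distinct pairs in its completed pilot episodes.

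### B.1 Proof of Lemma 1

The expected number of pilot steps is at most $HT$. By Markov's inequality, step 3 aborts with probability at most $1/(4T)$.

For step 5, fix a pair $e$ and a level $\ell$. Consider the rounds after $e$ is promoted to level $\ell$, or after its first pilot visit if $\ell=0$. In each round let $I=\min\{1,k/2^\ell\}$ and $I'=\min\{1,k'/2^\ell\}$, where $k$ and $k'$ count visits to $e$ in the pilot and data episodes.

Given the past, $I$ and $I'$ are independent and identically distributed. By convexity,
$$E\big[(3/2)^I2^{-I'}\big]\le(1+E[I]/2)(1-E[I]/2)\le1 .$$
The running product of these factors is thus a nonnegative supermartingale.

At the next promotion, $\sum I\ge\alpha-1$. If also $\sum I'<\alpha/4$, the product exceeds $(3/2)^{\alpha-1}2^{-\alpha/4}\ge e^{\alpha/5}$. By the maximal inequality, this has conditional probability at most $e^{-\alpha/5}$. Otherwise at least $\alpha2^\ell/4$ data outcomes arrived during level $\ell$. These suffice for the next level, whose folds need
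$$3\sum_j\lfloor2^{\ell+1}/j\rfloor\le3\cdot2^{\ell+1}(1+L)\le\alpha2^\ell/4$$
outcomes.

At most $Z(L+1)$ of these supermartingales are ever started. So step 5 aborts with probability at most $Z(L+1)e^{-\alpha/5}\le1/Z\le1/(4T)$. ∎

### B.2 Proof of Lemma 2

If $W$ is centered and $|\theta W|\le1$, then $E[e^{\theta W}]\le\exp(\theta^2\operatorname{Var}W)$. Chernoff's method with $\theta=\pm1/32$ shows that each of the first two inequalities in (3) fails with probability at most $2e^{-\alpha/32}$.

The variable $(V(Y_i)-V(Y_i'))^2/2$ lies in $[0,1/2]$ and has mean $\sigma^2$, so its variance is at most $\sigma^2/2$. With $\theta=\pm1$, the third inequality fails with probability at most $2e^{-\alpha}$.

The total is at most $6e^{-10L}\le6Z^{-14}\le Z^{-12}$, since $Z\ge4$. ∎

### B.3 Proof of Lemma 3

Fix a fold $F$ and condition on everything except its held-out part. Consider the variant of the ideal run in which $F$ is always declared to pass. This variant never reads the held-out part of $F$. Its functions $V_1,V_2,\dots$, and whether $F$ becomes active, are therefore fixed by the conditioning.

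The ideal run agrees with the variant until $F$ is discarded. So whenever $F$ is active after step 1, the function $V_t$ is one of these at most $T$ fixed functions.

The last two inequalities in (3) involve only the held-out part. By Lemma 2, the probability that one of them fails for $F$ in such a round is at most $TZ^{-12}P(F\text{ becomes active})$. Summing over all $F$ gives at most $TZ^{-11}\le1/Z$.

Outside this event, a fold that passes (2) satisfies
$$|\bar x-\mu|\le\Big(\frac{\sigma^2}{32}+\frac\alpha n\Big)+\frac18\Big(\frac{3\sigma^2}2+\frac\alpha n\Big)+\frac{3\alpha}n\le\frac{\sigma^2}4+\frac{5\alpha}n .\qquad∎$$

### B.4 Proof of Lemma 4

Condition on all pilot sequences.

**Step 1: what a discard certifies.** Suppose the fold $F$ of a pair $e$ is discarded when the solution of (1) is $(V,Q)$. Let $u\in\{0,1/Z,\dots,1\}$ be $Q(e)$ rounded down. Let $\tilde V$ solve (1) with the equation for $Q(e)$ replaced by $Q(e)=u$. For a given $u$, this system does not involve $F$.

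The function $V$ solves the same system with the unrounded value in place of $u$. If $\gamma<1$ is the contraction factor of (1), then
$$\|V-\tilde V\|_\infty\le\max\{1/Z,\ \gamma\|V-\tilde V\|_\infty\},$$
and so $\|V-\tilde V\|_\infty\le1/Z$.

We claim that $F$ is not typical for $\tilde V$. If it were, (3) would give
$$|\bar x-\bar y|\le\frac{\sigma^2}{16}+\frac{2\alpha}n\le\frac{\hat\sigma^2}8+\frac{17\alpha}{8n}\qquad\text{for }\tilde V.$$
Replacing $\tilde V$ by $V$ changes each of $|\bar x-\bar y|$ and $\hat\sigma^2$ by at most $2/Z\le2/n$. Then $F$ would pass (2) for $V$, a contradiction.

**Step 2: the record.** Write down the following events of the run in chronological order, ignoring an unfinished last episode.

- *Listing.* A pair $(s,a)$ receives its first pilot visit. We record $a$ and a pointer to $s$. Either $s=s_1$, or $s$ is among the first $Z$ entries of the pilot sequence of an earlier listed pair. There are at most $K(Z^2+1)\le Z^3$ possibilities.
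- *Promotion* of a listed pair, named by its position in the list.
- *Switch-off.* A listed pair is outside $U_t$ for the first time since its listing.
- *Discard* at a listed pair, together with the number $u$ from Step 1.

Each event is a letter from an alphabet of size at most $Z^3+2Z+Z(Z+1)\le Z^4$. At most $(L+2)M\le3LM$ letters are not discards. Given the pilot sequences, the record determines the listed pairs and, at every discard, their levels, indices and current rewards.

**Step 3: the probability of one record.** Fix a record that can occur, with $D$ discards. It determines the discarded folds $F_1,\dots,F_D$ in order. It also determines, for each $k$, the system that defines the function $\tilde V_k$ of Step 1.

A discarded fold never becomes active again. Hence the folds $F_k$ are distinct, and $\tilde V_k$ is a function of folds other than $F_1,\dots,F_k$.

Let $A_k$ be the event that $F_k$ is not typical for $\tilde V_k$. Condition on all folds other than $F_1,\dots,F_k$. This fixes $\tilde V_k$ and the events $A_{k+1},\dots,A_D$, while $F_k$ keeps its original law. By Lemma 2,
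$$P(A_k\cap\dots\cap A_D)\le Z^{-12}\,P(A_{k+1}\cap\dots\cap A_D).$$
By Step 1, the run produces this record only if every $A_k$ occurs. The record therefore has probability at most $Z^{-12D}$.

**Step 4: summation.** If there are more than $3LM$ discards, they make up more than half of the record. Summing over the length $m$ of the record, this has probability at most
$$\sum_{m\ge1}Z^{4m}Z^{-6m}\le1/Z.\qquad∎$$

### B.5 Proof of Theorem 1

Call round $t$ of the actual run *accurate* if there has been no earlier abort and (4) holds for all nonempty folds active after step 1. This event is determined before the episodes of round $t$ are played. By Lemmas 1 and 3, it has probability at least $1-1/T$.

Fix an accurate round and write $V=V_t$. For a pair with $n\ge1$, put $w(e)=(11\alpha+n\bar x)/(n+1)$. Then $5\alpha/n\le w(e)-\bar x\le11\alpha/n$, and (4) gives
$$\mu-\sigma^2/4\le w(e)\le\mu+\sigma^2/4+16\alpha/n .$$

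For $x\ge-1$ we have $\exp(x)\ge1+x+x^2/3$. Writing $P_ef$ for the mean of $f$ under $P_e$, we obtain
$$P_e\exp(\pm(V-\mu))\ge1+\sigma^2/3\ge\exp(\sigma^2/4).$$
Consequently,
$$\exp(-w(e))\le P_e\exp(-V),\qquad \exp(w(e))\le\exp(16\alpha/n)\,P_e\exp(V). \tag{5}$$

**Lower bound on $V(s_1)$.** Run any policy, and let $R$ be its return under $r_t$. Consider the process
$$\exp\Big(-\sum_{i<h}r_t(e_i)-V(s_h)\Big),$$
stopped when $s_h=\bot$ or $V(s_h)=1$.

If $s_h\ne\bot$ and $V(s_h)<1$, every pair $e$ at $s_h$ has a nonempty active fold and satisfies $V(s_h)\ge r_t(e)+w(e)$. By (5), the stopped process is a bounded submartingale. Its final value is at most $\exp(-\min\{1,R\})$. Optional stopping gives
$$V(s_1)\ge1-\exp(-V(s_1))\ge\rho_t. \tag{6}$$

**Upper bound on $V(s_1)$.** Let $\beta(e)=\min\{1,16\alpha/n\}$, with $\beta(e)=1$ if $n=0$, and put $g=r_t+\beta$. At the greedy pair $e$ of any state $s$,
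$$\exp(V(s))\le\exp(g(e))\,P_e\exp(V).$$
This is immediate when $\beta(e)=1$, and follows from (5) otherwise.

Along the pilot episode, consider $\exp(\sum_{i<h}g(e_i)+V(s_h))$. Stop it when $s_h=\bot$ or $\sum_{i\le h}g(e_i)>1$. This is a stopping time because $s_h$ determines $e_h$. The stopped process is a submartingale bounded by $\exp(2)$.

Put $A=\min\{1,\sum_hg(e_h)\}$. The final value is at most $1+A+6A^2$. Indeed, it equals $\exp(A)$ in the first stopping case, and in the second $A=1$ and $\exp(2)<8$.

Let $B_t=\min\{1,\sum_h\beta(e_h)\}$. Then $\bar R_t\le A\le\bar R_t+B_t$, and $x+6x^2$ is $13$-Lipschitz on $[0,1]$. Therefore
$$V(s_1)\le\exp(V(s_1))-1\le E\big[\bar R_t+6\bar R_t^2+13B_t\,\big|\,\text{past}\big]. \tag{7}$$

**The sum of the $B_t$.** Define $B_t$ by the same formula in inaccurate rounds, and set $B_t=0$ after an abort. A pair with level $\ell$ and index $j$ has $\beta\le32\alpha j/2^\ell$, also when its fold is empty. With $k(e)$ the number of visits to $e$ in pilot episode $t$,
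$$B_t\le\sum_e\min\{1,k(e)\beta(e)\}\le32\alpha\sum_ej(e)\min\{1,k(e)/2^{\ell(e)}\}.$$

The last minimum is the credit that $e$ gains in the round. A pair gains less than $\alpha+1$ credit at each level. Its largest index at that level is one plus its number of discards there. So if the run does not abort and makes $D\le3LM$ discards,
$$\sum_tB_t\le32\alpha(\alpha+1)\big((L+1)M+D\big)\le CL^3M .$$
By Lemmas 1 and 4, the remaining event has probability at most $1/T$, and on it $\sum_tB_t\le T$.

Combine (6) and (7) in accurate rounds, and use $\rho_t\le1$ in the others. The exceptional events add an absolute constant in total, which is absorbed because $M\ge1$. ∎

### B.6 Proof of Theorem 2

For $x\ge0$ we have $1-\exp(-\min\{1,x\})\ge x-x^2$. For the rewards $r/b$ this gives
$$\rho_t\ge\sup_\pi E^\pi[R]/b-v^2/b^2 .$$
Let $R^{(t)}$ be the unscaled return of pilot episode $t$. Then
$$E[\bar R_t+6\bar R_t^2]\le E[R^{(t)}]/b+6v^2/b^2 .$$
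By Theorem 1, the pilot episodes have regret at most $7Tv^2/b+CbL^3E[M]$. Each data episode follows the same policy as its pilot, so the total is twice this amount. The second claim follows from $M\le SK$. ∎

## C Proof of results in Section 4

Take $r\equiv1$. Let $W$ be the number of rounds $t$ whose pilot episode plays a pair of $U_t$, and let
$$p=\sup_\pi P^\pi(\text{an episode plays a pair of }U_{T+1}).$$
Here $\bar R_t\in\{0,1\}$ and $\sum_t\bar R_t=W$. Since the sets $U_t$ shrink, $\rho_t\ge p/2$. Theorem 1 gives
$$E[p]\le\frac CT\,E[W+L^3M]. \tag{8}$$

Now run any competing agent independently of the player, and condition on $U_{T+1}$. Given the competitor's past, each of its episodes follows some policy. Apply Assumption 1 from the first step at which that episode plays a pair of $U_{T+1}$. This yields
$$E[\text{number of steps of the episode in }U_{T+1}]\le H\,E[p]. \tag{9}$$

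### C.1 Proof of Theorem 3

For a vector $\nu$ of visit counts and $m\in\{1,2,\dots,\infty\}$, let $\Phi_m(\nu)=\sum_e\min\{\nu(e),m\}$. The cumulative intrinsic reward depends only on the final counts, and equals
$$\sum_{m\ge1}\big(\psi(m-1)-\psi(m)\big)\Phi_m(\nu)+\psi(\infty)\,\Phi_\infty(\nu),$$
where $\psi(\infty)=\lim_k\psi(k)$. The coefficients are nonnegative, so it suffices to prove the ratio for every $\Phi_m$.

Any competitor has $E[\Phi_m]\le HT$, and any player has $\Phi_m\ge\min\{m,T\}$. This settles $m\ge T$. With $J=\lfloor\log_2T\rfloor+1$, it also settles the case $T<4J$.

Assume $T\ge4J$. For each of the $J$ powers of two $m\le T$, the player runs a separate copy of PTD for $T_1=\lfloor T/(2J)\rfloor\ge T/(4J)$ rounds. In that copy, $r\equiv1$ and $U_t$ consists of the pairs with fewer than $m$ visits in its earlier pilot episodes. Leftover episodes are played arbitrarily.

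Let $\nu$ be the final pilot counts of the copy for $m$. Each round counted by $W$ increases $\Phi_m$ by at least one, so $W\le\Phi_m(\nu)$. Also $M\le\Phi_m(\nu)$. For the competitor's counts $\nu'$,
$$\Phi_m(\nu')\le\Phi_m(\nu)+\sum_{e:\,\nu(e)<m}\nu'(e).$$
By (8) and (9), applied to this copy,
$$E[\Phi_m(\nu')]\le\big(1+CHL^3\,T/T_1\big)E[\Phi_m(\nu)]\le CHL^4E[\Phi_m(\nu)].$$
The player's overall counts dominate $\nu$, which proves the ratio for powers of two.

For any other $m<T$, take a power of two $m'$ with $m'\le m<2m'$ and use $\Phi_{m'}\le\Phi_m\le2\Phi_{m'}$. ∎

### C.2 Proof of Theorem 4

Here $W\le|\mathcal S_T|$ and $M\le K|\mathcal S_T|$, so (8) gives the first claim. The number of states a competitor visits is at most $|\mathcal S_T|$ plus its number of steps outside $\mathcal S_T$. By (9), the latter has expectation at most $T_0H\,E[p]$. ∎

## D Proof of results in Appendix A

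In each proof we draw the MDP at random and bound the player's average performance. The competitor's guarantee holds for every draw, so some draw gives the claim.

### D.1 Proof of Theorem 5

(a) Layer $1$ is $\{s_1\}$, and layers $2,\dots,H$ have $W$ states each. Every action at $s_1$ leads to a uniform state of layer $2$. Each state in layers $2,\dots,H-1$ has an independent uniform secret action, which leads to a uniform state of the next layer. All other actions end the episode.

Under any strategy, the probability that a state other than $s_1$ is ever seen twice is at most $HT^2/W$. At a new state the player continues with probability at most $1/K\le1/2$. As $W\to\infty$, its expected number of steps is thus at most $3T+o(1)$, and so is its reward.

An agent that knows the secrets earns at least $(H-1)T-o(1)$. Take $W$ large.

(b) There is one expert for each word in $\{1,\dots,K\}^d$. It plays that word and then repeats action $1$.

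Draw a uniform secret word. Layers $2,\dots,H$ have $2W$ states each, of which a uniformly random half are *alive* and the rest are *doomed*. The state $s_1$ is alive. The transitions are as follows.

- In a layer $h\le d$, playing the $h$-th secret letter at an alive state leads to a uniform alive state of the next layer. Every other pair leads to a uniform doomed state of the next layer.
- In a layer $h>d$, a doomed state ends the episode. An alive state leads to a uniform alive state of the next layer, or ends the episode if $h=H$.

Given the past and the secret word, each new observed state is within $O(T/W)$ in total variation of a uniform state of its layer, whether it is alive or doomed. Up to an event of probability $o(1)$ as $W\to\infty$, an unsuccessful episode therefore reveals only that its word was wrong.

The player thus plays the secret word with probability at most $T/K^d+o(1)\le1/H+o(1)$. Unsuccessful episodes have $d+1$ steps, so its expected reward is at most $(d+2)T+o(1)$. The correct expert earns at least $(H-1)T-o(1)$. ∎

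### D.2 Proof of Theorem 6

The start state leads to the first state of one of $T_0$ disjoint corridors, chosen uniformly. Each corridor has $H-1$ states. Every state but the last has an independent uniform secret action that moves forward. All other actions end the episode.

An agent that knows the secrets visits more than $0.6\,(H-1)T_0$ states in $T_0$ episodes, in expectation.

Let the player use $T'$ episodes. Fix a state with a secret, and condition on all randomness except that secret. Let $j\le K$ be the number of distinct actions that the player would try there if every action failed. It finds the secret with probability $j/K$. Its expected number of wrong guesses there is at least
$$\sum_{i=1}^j(1-i/K)\ge j/4 .$$

Every wrong guess ends an episode. Summing over states, the expected number of secrets found is at most $4T'/K$. The player's expected number of visited states is therefore at most
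$$1+T_0+4T'/K\le0.1\,(H-1)T_0+0.2\,(H-1)T_0=0.3\,(H-1)T_0 .\qquad∎$$

## E Contribution

### E.1 Upper and Lower Bounds

| Criterion | Upper bound | Lower bound |
|---|---|---|
| Ratio of intrinsic reward to the best agent's | $O^*(H)$ | $\Omega(H)$ |
| Factor in episodes to discover half as many states | $O^*(KH)$ | $\Omega(KH)$ |
| Regret with second moment $v^2$ | $O^*(v\sqrt{SKT})$ for all $T$ | $\Omega(v\sqrt{SKT})$ for $T\ge SK$, from [3] |

### E.2 Scope

The exploration results concern exact visit counts. They do not cover neural bonuses that generalize across states.

Theorem 2 assumes deterministic nonnegative rewards and uses $v$ and $S$ for tuning. For episodes cut off at a fixed length, the step number must be part of the state. The theorem therefore does not remove the $S^2K$ term in the particular model of [25].

We have not optimized the constants, and we do not know whether the logarithmic factors are necessary.
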